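\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inlaw}{\rightsquigarrow}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bO}{\boldsymbol{O}}
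\newcommand{\bR}{\boldsymbol{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax detection of filaments on the sphere by stereographic tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of size $n$ on $\Sph$ is either uniform or contains a fraction $\eps$ of points from an arbitrary distribution on an unknown connected set of length at most $L$. We prove that, for $\sqrt{\log n}\ll L=n^{o(1)}$, the minimax power at level $\alpha$ is $\Phi(2n\eps^2\sqrt{\log n}/L-z_\alpha)+o(1)$, and that the stereographic test of uniformity attains it without tuning. A localized version is asymptotically minimax for longer sets and for tubes of width $w$, provided that $J=-\log(L\max\{w,1/n\})$ satisfies $1\ll J\ll L^2$. The lower restriction on the length is sharp: for $1\leq L=O(\sqrt{\log n})$, a recursive statistic improves on the stereographic test. The order of the detection threshold is obtained whenever $L\geq1$ and $J\to\infty$.
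\end{abstract}

\section{Introduction}
\label{sec:intro}

A cloud of points on the sphere $\Sph$ can look uniform while a few of its points lie along a curve, or along a network of curves. Let $\bX_1,\ldots,\bX_n$ be independent and identically distributed (iid) with distribution $\rP$, and let $\nu$ be the uniform distribution on $\Sph$. Call a \emph{network} any compact connected subset of $\Sph$ of finite length (one-dimensional Hausdorff measure). Let $\Qcal(L,w)$ be the class of all distributions supported within geodesic distance $w\geq0$ of some network of length at most $L$. We study the problem of testing
\begin{align}
\Hcal_0:\rP=\nu\qquad\text{vs.}\qquad\Hcal_1:\rP=(1-\eps)\nu+\eps Q\ \text{ for some }Q\in\Qcal(L,w).\label{eq:problem}
\end{align}
Neither the network nor $Q$ is assumed to be smooth.

Many tests of uniformity belong to the Sobolev class \citep{Beran1968,Gine1975}, whose statistics add up a function of the angles $\theta_{ij}=\cos^{-1}(\bX_i'\bX_j)$. \cite{FG2024} proposed the singular kernel $\cot(\theta/2)$, which is the length of a stereographic projection. They derived the null limit of the resulting statistic in dimension at least three and the local power of its truncations. On $\Sph$ the kernel is not square integrable, and their asymptotic results do not cover the untruncated test.

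Problems like \eqref{eq:problem} have mostly been approached by scanning over curves. \cite{ADHT2005} showed that some planar curve of fixed length passes through order $\sqrt n$ of $n$ uniform points. \cite{ADH2006} gave a multiscale test that detects order $n^{1/(1+\beta)}$ points on a graph of H\"older regularity $\beta\in(1,2]$. They listed lower regularity, non-uniform sampling, and positive width among the variations for future work. The closest antecedent of our results concerns a path of elevated mean in a planar lattice of Gaussian variables \citep{ACHZ2008}. There, \cite{CZ2018}, using ideas of \cite{Lacoin2010}, showed that a quadratic form with inverse-distance weights detects means much larger than $(\log n)^{-1/4}$, and that iterating it reaches the order $(\log n)^{-1/2}$. The same two exponents appear below. The lower bounds in those papers do not match their upper bounds. We know of no earlier determination of the exact minimax power against a class defined only by length.

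This article shows that the stereographic test solves \eqref{eq:problem} with the sharp constant. If $w=0$ and $L=n^{o(1)}$, $L\geq1$, the test is asymptotically minimax among \emph{all} tests, for every sequence of fractions $\eps$, if and only if $L/\sqrt{\log n}\to\infty$. Section \ref{sec:motiv} explains why its kernel arises. Sections \ref{sec:stat} and \ref{sec:null} define the statistics and give their null distribution. Section \ref{sec:power} contains the main result, which also covers longer networks and positive widths. Section \ref{sec:short} treats short networks, for which we find the order of the threshold but not its constant. All proofs are in the Appendix.

\section{Motivation}
\label{sec:motiv}

The parameters $\eps\in(0,1]$, $L$, and $w$ may depend on $n$. Set $h:=\max\{w,1/n\}$. We assume throughout that
\begin{align}
L\geq1\qquad\text{and}\qquad J:=\log\frac{1}{Lh}\to\infty.\label{eq:A}
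\end{align}
Some condition of this kind is needed: once $Lw$ exceeds an absolute constant, a tube can cover the sphere and $\nu\in\Qcal(L,w)$. The problem is governed by two numbers,
\begin{align}
\tau_n:=\frac{2n\eps^2\sqrt J}{L}\qquad\text{and}\qquad\kappa_n:=\frac{n\eps^2J}{L^2}=\frac{\sqrt J}{2L}\,\tau_n.\label{eq:taukappa}
\end{align}
The rest of this section interprets them informally and is not used in the proofs.

The angle between two points spread evenly on a curve of length $L$ has density about $2/L$ near zero. Under $\nu$, its density is $\sin(\theta)/2$. For small $\theta$, the ratio of the two is close to
\[
\frac{2}{L}\cot(\theta/2),
\]
a multiple of the stereographic kernel. Every scale between $h$ and $1/L$ contributes equally to the squared norm of this ratio, for a total of $8J/L^2$. The divergence that makes the variance of the kernel infinite on $\Sph$ is therefore the source of its power, and $\tau_n$ is the signal-to-noise ratio of the pairs.

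It is less clear that pairs should suffice, since three points on a geodesic already reveal a straight filament. We construct random curves that bend slightly at every scale and are barely longer than a segment. For these curves, the contribution of $k$-tuples to the logarithm of the second moment of the likelihood ratio is at most of order $\tau_n^2(C\kappa_n)^{k-2}$. Hence $\kappa_n$ measures what can be gained beyond pairs.

\section{Test statistics}
\label{sec:stat}

The statistic of \cite{FG2024}, with their parameter $a=0$, is
\[
T_n:=\frac2n\sum_{1\leq i<j\leq n}\Big(\cot(\theta_{ij}/2)-\frac\pi2\Big).
\]
We set $T_n=\infty$ if there are ties. To select a range of scales, define
\[
\psi_s(\theta):=\frac{1+\cos\theta}{(\sin^2\theta+s^2)^{1/2}},\quad 0<s<\infty,\qquad\psi_0(\theta):=\cot(\theta/2),\qquad\psi_\infty:=0.
\]
Since $\cos\theta_{12}$ is uniform on $[-1,1]$ under $\Hcal_0$, the null mean of $\psi_s(\theta_{12})$ is $\pi/2-\arctan s$. For $0\leq s_0<s_1\leq\infty$, let
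\[
S_n(s_0,s_1):=\frac2n\sum_{1\leq i<j\leq n}\big(\psi_{s_0}(\theta_{ij})-\psi_{s_1}(\theta_{ij})-\arctan s_1+\arctan s_0\big),
\]
so that $T_n=S_n(0,\infty)$. The \emph{stereographic} and \emph{localized stereographic} statistics are
\[
Z_n^{\mathrm{st}}:=\frac{T_n}{2\sqrt{\log n}}\qquad\text{and}\qquad Z_n^{\mathrm{loc}}:=\frac{S_n(h,1/L)}{2\sqrt J}.
\]
The first has no tuning parameter. We study it in the regime
\begin{align}
J\sim\log n,\qquad\text{that is,}\qquad L=n^{o(1)}\ \text{ and }\ w\leq n^{-1+o(1)}.\label{eq:T}
\end{align}
\emph{A statement about $Z_n$ applies to $Z_n^{\mathrm{loc}}$ under \eqref{eq:A}, and also to $Z_n^{\mathrm{st}}$ if \eqref{eq:T} holds.}

\section{Null asymptotic distribution}
\label{sec:null}

The following result is an application of the central limit theorem of \cite{deJong1987}. Related limits for sums over interpoint distances go back to \cite{JJ1986}.

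\begin{proposition}\label{prp:null}
Under $\Hcal_0$, $Z_n\inlaw\mathcal N(0,1)$.
\end{proposition}

Let $\Phi$ be the standard normal distribution function, fix $\alpha\in(0,1)$, and set $z_\alpha:=\Phi^{-1}(1-\alpha)$. The test based on $Z_n$ rejects when $Z_n>z_\alpha$.

\section{Power against filament alternatives}
\label{sec:power}

Write $\Qcal_n:=\Qcal(L,w)$. Let $\rP_0$ and $\rP_Q$ be the laws of the sample under $\nu$ and $(1-\eps)\nu+\eps Q$, with expectations $\E_0$ and $\E_Q$. The \emph{minimax power} is
\[
\beta_n^*:=\sup_{\varphi:\,\E_0[\varphi]\leq\alpha}\ \inf_{Q\in\Qcal_n}\E_Q[\varphi].
\]
The supremum is over all randomized tests, which may depend on $\eps$, $L$, and $w$. A sequence of tests $\varphi_n$ is \emph{asymptotically minimax} if $\E_0[\varphi_n]\to\alpha$ and $\beta_n^*-\inf_{Q\in\Qcal_n}\E_Q[\varphi_n]\to0$.

We identify a function $k$ of the angle with a kernel on $\Sph\times\Sph$, and define the energy
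\[
\Ecal_k(Q):=\iint k\,\rd Q\,\rd Q-\iint k\,\rd\nu\,\rd\nu.
\]
The first step is that neither branching nor uneven sampling can bring the leading term of the energy below that of an evenly sampled curve.

\begin{proposition}\label{prp:energy}
Let $L\geq1$, $Lh\leq1/4$, and $k=\psi_h-\psi_{1/L}$. Then $\Ecal_k(Q)\geq(4J-22)/L$ for every $Q\in\Qcal(L,w)$.
\end{proposition}

This gives a power guarantee that is uniform over the class.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:A} and $\tau_n\to\tau\in[0,\infty]$. Then, for every $z\in\mathbb R$,
\[
\liminf_{n\to\infty}\inf_{Q\in\Qcal_n}\rP_Q[Z_n>z]\geq\Phi(\tau-z).
\]
\end{theorem}

Our main result is that no test has a better guarantee when $\kappa_n\to0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. If $\kappa_n\to0$ and $\tau_n\to\tau\in[0,\infty]$, then
\[
\lim_{n\to\infty}\beta_n^*=\lim_{n\to\infty}\inf_{Q\in\Qcal_n}\rP_Q[Z_n>z_\alpha]=\Phi(\tau-z_\alpha).
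\]
If $L/\sqrt J\to\infty$, then, for every sequence $\eps=\eps_n$,
\[
\beta_n^*=\Phi\bigg(\frac{2n\eps^2\sqrt J}{L}-z_\alpha\bigg)+o(1)
\]
and the localized stereographic test is asymptotically minimax. If \eqref{eq:T} also holds, so is the stereographic test.
\end{theorem}

The least favorable networks consist of order $L^2$ short curves whose slopes are small log-correlated Gaussian processes. Adding independent slopes at all scales is an idea from the theory of unpredictable paths \citep{BPP1998,HM1998}, which \cite{ACHZ2008} brought to detection. The sharp constant comes from bounds on the densities of $k$ points of such a curve, for every $k$; see Lemma \ref{lem:curve}.

\section{A testing situation where pairs do not suffice}
\label{sec:short}

When $\kappa_n$ is large, one gains by combining the scales nonlinearly, as in \cite{CZ2018}. We use a recursion of the type found in hierarchical pinning models \citep{DHV1992}. It handles arbitrary $Q\in\Qcal_n$.

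Map the square $[-1,1)^2$ into $\Sph$ by the inverse Lambert azimuthal equal-area projection, centered at one of the six points $\pm\be_1,\pm\be_2,\pm\be_3$ given by the canonical basis. The six images cover $\Sph$ and each has $\nu$-measure $1/\pi$. The images of the dyadic subsquares of generation $j$ are the \emph{cells} of level $j$. Put
\[
d:=\lfloor\log_4(1/h)\rfloor,\qquad\lambda:=\frac{n}{\pi4^d},\qquad\delta:=\frac{2^d}{\sqrt{nd}}.
\]
With $M_v$ the number of observations in the cell $v$, define
\begin{align}
W_v:=(1+\delta)^{M_v}e^{-\delta\lambda}\ \text{ at level }d,\qquad W_v:=\prod_{v'}\frac{1+W_{v'}}2\ \text{ at levels }j<d,\label{eq:W}
\end{align}
where $v'$ runs over the four children of $v$. Let $W_n^*$ be the largest of the six values at level $0$.

\begin{theorem}\label{thm:short}
There are absolute constants $0<c_0<C_0$ such that, under \eqref{eq:A}:
\begin{enumerate}
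\item[(i)] If $\kappa_n\leq c_0$ and $\tau_n\to0$, then $\beta_n^*\to\alpha$.
\item[(ii)] The test that rejects when $Z_n>z_\alpha$ or $W_n^*>2$ has asymptotic level $\alpha$. If $\kappa_n\geq C_0$, its power tends to one uniformly on $\Qcal_n$, and $\beta_n^*\to1$.
\end{enumerate}
\end{theorem}

Together, the theorems locate the detection threshold and the exact range in which the stereographic test is optimal.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:A} and let
\[
\eps_n^*:=n^{-1/2}\min\big\{L^{1/2}J^{-1/4},\ LJ^{-1/2}\big\}.
\]
Then $\beta_n^*\to\alpha$ if $\eps/\eps_n^*\to0$, and $\beta_n^*\to1$ if $\eps/\eps_n^*\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:iff}
Assume \eqref{eq:A} and \eqref{eq:T}. The stereographic test is asymptotically minimax for every sequence $\eps=\eps_n$ if and only if $L/\sqrt{\log n}\to\infty$.
\end{corollary}

For fixed $L$ and $w=0$, order $\sqrt{n/\log n}$ points on the network are thus necessary and sufficient, while the guarantee for the stereographic test requires order $\sqrt n/(\log n)^{1/4}$. Changing the kernel does not close this gap, at least for tests calibrated in the usual way.

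\begin{proposition}\label{prp:sobolev}
Assume \eqref{eq:A} and $\tau_n\to0$. Let $\phi_n$ be kernels such that $\phi_n(\theta_{12})$ has finite positive null variance. Let $R_n$ be $\sum_{i<j}\phi_n(\theta_{ij})$ standardized by its null mean and standard deviation. If $R_n$ has a continuous null limit law with upper $\alpha$-quantile $r_\alpha$, then $\limsup_n\inf_{Q\in\Qcal_n}\rP_Q[R_n>r_\alpha]\leq\alpha$.
\end{proposition}

The results above are asymptotic and are confined to $\Sph$. We do not know whether $c_0$ and $C_0$ can be replaced by a single critical constant.

\appendix

\section{Proofs}

Throughout, $n$ is large, $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. The norm and inner product of $L^2(\nu^{\otimes k})$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm.

Let $(s_0,s_1)$ be $(h,1/L)$ or, under \eqref{eq:T}, $(1/n,\infty)$. In both cases,
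\[
1/n\leq s_0\leq h,\qquad s_1\geq1/L,\qquad\log(\min\{s_1,1\}/s_0)\sim J.
\]
Write $S_n:=S_n(s_0,s_1)$, $\Psi:=\psi_{s_0}-\psi_{s_1}$, $K:=\Psi-\E_0[\Psi(\theta_{12})]$, and $\Ecal:=\Ecal_\Psi$. We have $\Psi=\int_{s_0}^{s_1}\chi_s\,\rd s$, where
\[
\chi_s:=-\partial_s\psi_s=s(1+t)(1+s^2-t^2)^{-3/2},\qquad t=\cos\theta.
\]
The kernel $\chi_s$ is nonnegative and has null mean $1/(1+s^2)$. It is positive semidefinite, because its Taylor coefficients in $t$ are nonnegative. Hence $\Ecal_{\chi_s}(Q)=\iint\chi_s\,\rd(Q-\nu)^{\otimes2}\geq0$, and $K$ is positive semidefinite. Also $|K|\leq2n$. By Schur's test applied to $\Psi$, the operator norm of $K$ on $L^2(\nu)$ is at most $\pi/2$. Finally,
\begin{align}
T_n-S_n(1/n,\infty)=\frac2n\sum_{i<j}(\psi_0-\psi_{1/n})(\theta_{ij})-(n-1)\arctan(1/n).\label{eq:diff}
\end{align}
The first term on the right is nonnegative and has null mean at most $1$. So \eqref{eq:diff} is always at least $-1$, and it is $O_{\rP}(1)$ whenever the pairs $(\bX_i,\bX_j)$ have uniformly bounded densities with respect to $\nu^{\otimes2}$.

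\begin{proof}[Proof of Proposition \ref{prp:null}]
Let $0<s\leq1$. We have $\psi_s\leq2/s$ for $\theta\leq s$, $0\leq\psi_0-\psi_s\leq Cs^2/\theta^3$ for $s<\theta\leq\pi/2$, and $\psi_s\leq\psi_0\leq1$ for $\theta>\pi/2$. Thus $\|\psi_s-\psi_01_{\{\theta>s\}}\|\leq C$. Since $\psi_0(\theta)^2\sin(\theta)/2=2/\theta+O(\theta)$, it follows that $\|K\|^2\sim2J$. The null variance of $S_n$ is $2(1-1/n)\|K\|^2\sim4J$.

The summands $A_{ij}:=2K(\theta_{ij})/n$ have zero conditional mean given either argument. By Theorem 2.1 and Proposition 3.2 of \cite{deJong1987}, such a sum is asymptotically normal if the sums over distinct indices of $\E[A_{ij}^4]$, $\E[A_{ij}^2A_{ik}^2]$, and $\E[A_{ij}A_{ik}A_{lj}A_{lk}]$ are negligible with respect to its squared variance. These sums are, respectively,
\[
O(n^{-2}\E_0[K^4])=O(J),\qquad O(J^2/n),\qquad O(\mathrm{tr}(K^4))=O(\|K\|^2)=O(J),
\]
where the trace is that of the fourth power of the operator. All three are $o(J^2)$. The claim for $Z_n^{\mathrm{st}}$ follows from \eqref{eq:diff}.
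\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:energy}]
We first show that
\begin{align}
\iint e^{-s\theta}\,\rd Q\,\rd Q\geq\frac{e^{-2sw}}{1+sL/2},\qquad s>0.\label{eq:magnitude}
\end{align}
This is essentially the formula for the magnitude of a tree; see \cite{Leinster2013}. By weak approximation, we may take $Q$ finitely supported. Moving its atoms to the network changes the angles by at most $2w$, so we may also take $w=0$.

A network is arcwise connected \citep[Lemma 3.12]{Falconer1985}. Join the atoms one at a time, stopping each new arc when it first meets the previous ones. This gives a finite tree whose vertices include the atoms, whose edge lengths satisfy $\sum_el_e\leq L$, and whose path metric $\varrho$ dominates the angle. Let $G_o$ and the $\zeta_e$ be independent standard normal variables, where $o$ is a root. If the edge $e$ joins $v$ to its parent $u$, set $G_v:=e^{-sl_e}G_u+(1-e^{-2sl_e})^{1/2}\zeta_e$. Then $\Cov(G_u,G_v)=e^{-s\varrho(u,v)}$ for all vertices $u,v$. By induction, the variable
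\[
G^*:=G_o+\sum_e\tanh(sl_e/2)^{1/2}\zeta_e
\]
has covariance $1$ with every $G_v$. Its variance is at most $1+sL/2$. The Cauchy--Schwarz inequality for $G^*$ and $\sum_vQ(\{v\})G_v$ gives \eqref{eq:magnitude}.

Next let $y:=\theta+h$ and $b:=(L^{-2}-h^2)^{1/2}\geq1/(2L)$. The function $x\mapsto x^{-1/2}-(x+b^2)^{-1/2}$ decreases, and $\sin^2\theta+h^2\leq y^2$. Moreover, $1-x(1+x^2)^{-1/2}\geq(x+\sqrt{1+x^2})^{-2}\geq e^{-2x}$ for $x\geq0$. Therefore
\[
k(\theta)\geq(1+\cos\theta)\bigg(\frac1y-\frac1{\sqrt{y^2+b^2}}\bigg)\geq\Big(2-\frac{\theta^2}2\Big)\frac{e^{-4Ly}}y\geq2\int_{4L}^\infty e^{-s(\theta+h)}\,\rd s-\frac1L.
\]
The null mean of $k$ is at most $1/L$. By \eqref{eq:magnitude} and $w\leq h$,
\[
\Ecal_k(Q)\geq\frac4L\int_{4L}^{1/h}\frac{1-3sh}{s+2}\,\rd s-\frac2L\geq\frac{4(J-\log6-3)-2}L\geq\frac{4J-22}{L}.\qedhere
\]
\end{proof}

We couple the two hypotheses as follows. Take independent $\bU_i\sim\nu$, $\bY_i\sim Q$, and Bernoulli variables $B_i$ of mean $\eps$. Set $\bX_i:=\bY_i$ if $B_i=1$, and $\bX_i:=\bU_i$ otherwise. Let $S_n^0$ be the statistic $S_n$ computed from the $\bU_i$.

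\begin{lemma}\label{lem:shift}
Let $Q$ be any distribution on $\Sph$ and $\mu:=\mu(Q):=n\eps^2\Ecal(Q)$. Then $\E[S_n-S_n^0]=(1-1/n)\mu$ and
\begin{align}
\frac{\Var(S_n-S_n^0)}{(\mu+\sqrt J)^2}\leq C\bigg(J^{-1/4}+\frac{\eps\sqrt J}{\mu+\sqrt J}\bigg).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
The mean is immediate. Since $\psi_s\leq2/s$, we have $\Psi^2=\int_{s_0}^{s_1}2(\psi_s-\psi_{s_1})\chi_s\,\rd s\leq\int_{s_0}^{s_1}(4/s)\chi_s\,\rd s$. Hence
\[
\iint\Psi^2\,\rd Q\,\rd Q\leq\int_{s_0}^{s_1}\frac4s\Big(\frac1{1+s^2}+\Ecal_{\chi_s}(Q)\Big)\rd s\leq CJ+4n\Ecal(Q),
\]
and $A^2:=\eps^2\iint K^2\,\rd Q\,\rd Q\leq C(\mu+\eps^2J)$.

Let $u(\bx):=\int K(\bx,\by)\,\rd Q(\by)$. In the reproducing kernel Hilbert space of $K$, the function $u$ has squared norm $\Ecal(Q)$. For any distribution $Q'$, the integral $\int u^2\,\rd Q'$ is therefore at most $\Ecal(Q)$ times the operator norm of $K$ on $L^2(Q')$. That norm is at most $\pi/2$ for $Q'=\nu$, and at most $A/\eps$ for $Q'=Q$.

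The difference $S_n-S_n^0$ is a multiple of a $U$-statistic in the iid triples $(B_i,\bU_i,\bY_i)$. Its kernel is $\Delta:=K(\bX_1,\bX_2)-K(\bU_1,\bU_2)$. The conditional mean of $\Delta$ given the first triple is $\eps u(\bX_1)$, and $\E[\Delta^2]\leq2A^2+8\eps\|K\|^2$. Hoeffding's variance formula gives
\begin{align*}
\Var(S_n-S_n^0)&\leq4n\eps^2\E[u(\bX_1)^2]+2\E[\Delta^2]\leq4\mu(\pi/2+A)+4A^2+16\eps\|K\|^2\\
&\leq C\big(\mu+\mu^{3/2}+\eps\sqrt J(\mu+\sqrt J)\big),
\end{align*}
which implies \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Because $\Ecal_{\chi_s}\geq0$, the energy increases with the interval $(s_0,s_1)$. Proposition \ref{prp:energy} thus gives $\mu(Q)/(2\sqrt J)\geq(1-o(1))\tau_n$ uniformly on $\Qcal_n$. Since $\eps^2\leq\tau_nL/n$,
\[
\frac{\eps\sqrt J}{\mu+\sqrt J}\leq\frac{\eps}{1+\tau_n}\leq\sqrt{L/n}\to0.
\]
By Lemma \ref{lem:shift}, uniformly on $\Qcal_n$,
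\begin{align}
\frac{S_n}{2\sqrt J}=\frac{S_n^0}{2\sqrt J}+(1+o_{\rP}(1))\frac{\mu(Q)}{2\sqrt J}+o_{\rP}(1).\label{eq:expansion}
\end{align}
The first term on the right is asymptotically standard normal and does not depend on $Q$. This proves the claim for $Z_n^{\mathrm{loc}}$. For $Z_n^{\mathrm{st}}$, use $T_n\geq S_n(1/n,\infty)-1$.
\end{proof}

We now construct the least favorable curves, first in the plane. Fix $\eta\in(0,1/10)$ and an integer $D\geq2$, and put $\omega:=2^{2-D}$. Let $\xi_0,\ldots,\xi_{D-1}$ be independent continuous centered Gaussian processes with
\[
\Cov(\xi_j(x),\xi_j(y))=(1-2^j|x-y|)_+.
\]
These are normalized Brownian increments over windows of length $2^{-j}$. Define
\[
f(x):=\frac{\eta^2}{\sqrt D}\int_0^x\sum_{j=0}^{D-1}\xi_j(y)\,\rd y,\qquad0\leq x\leq1.
\]
Since $f'(x)\sim\mathcal N(0,\eta^4)$, the event $\mathcal G:=\{\int_0^1|f'|\leq\eta\}$ has probability at least $1-\eta$. Condition $f$ on $\mathcal G$. Independently, let $\bO$ be a uniform rotation of the plane and let $\bt$ be uniform on the centered disc of radius $1/\eta$. Given $(f,\bO,\bt)$, draw independent points
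\begin{align}
\bz_i:=\bt+\bO\,(x_i,f(x_i))'+\bv_i,\label{eq:planar}
\end{align}
with $x_i$ uniform on $[0,1]$ and, independently, $\bv_i$ uniform on the centered disc of radius $\eta\omega$. Note that $|\bz_i|\leq1/\eta+2$ and $|\bz_1-\bz_2|\leq2$. Let $p_k$ be the Lebesgue density of $(\bz_1,\ldots,\bz_k)$ after integrating out $(f,\bO,\bt)$.

\begin{lemma}\label{lem:curve}
The following bounds hold.
\begin{enumerate}
\item[(i)] $p_2(\bz_1,\bz_2)\leq(\eta^2/\pi)1_{\{|\bz_1|\leq1/\eta+2\}}\,m(|\bz_1-\bz_2|)$, where $m$ is the nonincreasing function
\[
m(r):=\frac C{\eta\omega}1_{\{r<\omega\}}+\frac{1+C\eta}{\pi r}1_{\{\omega\leq r\leq2\}}.
\]
\item[(ii)] $\int p_k^2\leq k!\,C_\eta^kD^{k-1}$ for every $k\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $\mathcal G$ multiplies densities by at most $1/(1-\eta)$. Apart from the restrictions on the support noted above, we may therefore work with the unconditioned Gaussian process $f$.

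(i) Let $\sigma(u)$ be the standard deviation of an increment of $f$ over an interval of length $u$. It is nondecreasing, and $\sigma(u)\leq\eta^2u$. Without the $\bv_i$, the distance between two points is distributed as $r(u):=(u^2+\sigma(u)^2\zeta^2)^{1/2}$. Here $u=|x_1-x_2|$ has density at most $2$, and $\zeta$ is an independent standard normal variable. As $r'(u)\geq u/r(u)\geq1/(1+\eta^2|\zeta|)$, this distance has density at most $2(1+\eta^2)$. By isotropy, the difference of the two points has density at most $(1+\eta^2)/(\pi r)$ at radius $r$.

The vector $\bv_1-\bv_2$ has norm at most $2\eta\omega$ and density at most $1/(\pi\eta^2\omega^2)$. Convolving with it gives the bound $m$ for the density of $\bz_1-\bz_2$. Given all the variables except $\bt$, the density of $\bz_1$ is at most $\eta^2/\pi$. This proves (i).

(ii) At the cost of a factor $(4/\pi)^k$ in the density, we may take the $\bO'\bv_i$ uniform on the square $[-\eta\omega,\eta\omega]^2$. Averaging over $\bO$ and over the horizontal components of these vectors does not increase the $L^2$ norm. It is thus enough to treat the density $p$ of the points $\bt+(x_i,f(x_i)+v_i)'$, with $v_i$ uniform on $[-\eta\omega,\eta\omega]$.

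The $k-1$ horizontal differences with the first point have joint density at most $1$. So does the first point, given all the differences. Suppose that the conditional density of the vertical differences, given $x_1,\ldots,x_k$, is bounded by a number $B(x_1,\ldots,x_k)$ that depends only on the horizontal differences. Then $p\leq B$, and
\begin{align}
\int p^2\leq\E[B(x_1,\ldots,x_k)].\label{eq:pB}
\end{align}

To find $B$, relabel so that $x_1<\cdots<x_k$. Retain $x_1$ and each $x_i$ with $x_i-x_{i-1}\geq\omega$. The retained points delimit intervals $I_1,\ldots,I_r$ with lengths $\Delta_1,\ldots,\Delta_r\in[\omega,1]$, almost surely distinct. For each $I_i$, consider the nearest longer interval on its left and on its right, when they exist. Call the shorter of these the \emph{parent} of $I_i$, and let $\rho_i$ be its length. For the longest interval, set $\rho_i:=1$. The parent relation is the Cartesian tree of $(\Delta_1,\ldots,\Delta_r)$: the root is the largest entry, and the two subtrees are built in the same way from the entries on each side of it. There are at most $4^r$ such binary trees.

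Let $F_i$ be the increment of $f$ over $I_i$. We claim that
\begin{align}
\Var\big(F_i\,\big|\,F_l:\Delta_l>\Delta_i\big)^{1/2}\geq\frac{\eta^2\Delta_i}{68\sqrt D}\big(1+\log_2(\rho_i/\Delta_i)\big)^{1/2}.\label{eq:lnd}
\end{align}
Let $y_l$ be the midpoint of $I_l$, and define $j_l\leq D-1$ by $\Delta_l/4<2^{-j_l}\leq\Delta_l/2$. The set $\mathcal J:=\{j\leq j_i:2^{-j}\leq\rho_i\}$ has $M\geq1+\log_2(\rho_i/\Delta_i)$ elements. The function $u(x):=\sum_{j\in\mathcal J}(1-2^j|x-y_i|)_+$ satisfies $\int_{I_i}u\geq M\Delta_i/4$ and $\int u\leq2\rho_i$. It vanishes beyond distance $\rho_i$ from $y_i$. Among the intervals longer than $I_i$, its support can therefore meet only the nearest one on each side. For these at most two intervals $I_l$, put $c_l:=2^{j_l}\int_{I_l}u\leq8$ and define
\[
\Theta:=\sum_{j\in\mathcal J}\xi_j(y_i)-\sum_lc_l\,\xi_{j_l}(y_l).
\]
The function $(1-2^{j_l}|x-y_l|)_+$ is supported in $I_l$ and has integral $2^{-j_l}$. Hence $\Theta$ is uncorrelated with every $F_l$ such that $\Delta_l>\Delta_i$. Moreover,
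\[
\Cov(F_i,\Theta)\geq\frac{\eta^2M\Delta_i}{4\sqrt D},\qquad\Var(\Theta)^{1/2}\leq\sqrt M+16\leq17\sqrt M.
\]
The Cauchy--Schwarz inequality for $\Theta$ and the residual of $F_i$ proves \eqref{eq:lnd}.

Reveal the Gaussian increments $F_i$ in decreasing order of length, and bound their joint density by \eqref{eq:lnd}. Adding the $v_i$ of the retained points does not increase its supremum. The height of each remaining point has density at most $1/(2\eta\omega)$, given $f$ and the other $v_i$. We can thus take
\[
B=(2\eta\omega)^{-(k-1-r)}\prod_{i=1}^r\frac{68\sqrt D}{\eta^2\Delta_i\,(1+\log_2(\rho_i/\Delta_i))^{1/2}}.
\]
To integrate $B$, fix the ordering of the points, the retained set, and the tree. There are at most $k!\,2^k4^k$ choices. Use as coordinates $x_1$, the $\Delta_i$, and the spacings $x_i-x_{i-1}<\omega$ of the points that were not retained. The Jacobian is $1$, and each of these spacings cancels a factor $1/\omega$. Integrate the $\Delta_i$ from the leaves to the root, using
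\[
\int_\omega^\rho\frac{\rd\Delta}{\Delta\,(1+\log_2(\rho/\Delta))^{1/2}}\leq2\sqrt D,\qquad\omega\leq\rho\leq1.
\]
Each choice contributes at most $C_\eta^kD^r$, with $r\leq k-1$. Now (ii) follows from \eqref{eq:pB}.
\end{proof}

\begin{lemma}\label{lem:prior}
Fix $\eta\in(0,1/10)$ and let $\tau_n$ be bounded. There is a random bounded density $q$ with respect to $\nu$, with $\E[q]\equiv1$ and covariance function $\gamma$, that has the following properties. Let $\bar\rP:=\E[\rP_{q\nu}]$ and $\Lcal:=\rd\bar\rP/\rd\rP_0$.
\begin{enumerate}
\item[(i)] $\bar\rP$ is within total variation distance $o(1)$ of a mixture of the laws $\rP_Q$, $Q\in\Qcal_n$.
\item[(ii)] $\gamma\leq C_\eta n/L$ and $\|\gamma\|^2\leq C_\eta J/L^2$.
\item[(iii)] There is $c_\eta>0$ such that $\kappa_n\leq c_\eta$ implies $\E_0[\Lcal^2]\leq\exp(C_\eta\tau_n^2)$.
\item[(iv)] If $\kappa_n\to0$ and $\tau_n\to\tau>0$, then $\limsup_n\E_0[\Lcal^2]\leq\exp((1+C\eta)\tau^2)$.
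\end{enumerate}
\end{lemma}

\begin{proof}
Among any $k\geq2$ points of $\Sph$, two are within distance $C/\sqrt k$. Removing one point at a time shows that any $N$ points can be connected with length at most $C_1\sqrt{N-1}$, for an absolute constant $C_1$. Set
\[
N:=\lceil(\eta L/C_1)^2\rceil,\qquad\ell:=\min\{(1-5\eta)L/N,\ \eta^2/2\},
\]
and choose $D$ so that $h/(2\ell)<\omega\leq h/\ell$. With constants depending on $\eta$, we have $N\asymp L^2$, $\ell\asymp1/L$, $\log(1/\omega)=J+O(1)$, and $D\asymp J$. If $L\to\infty$, then eventually $N\ell=(1-5\eta)L$.

The sphere has a partition into $N$ parts of equal area and diameter at most $CN^{-1/2}$ \citep{RSZ1994}. For $a=1,\ldots,N$, let $\bR_a$ be a Haar rotation conditioned on $\bR_a\be_3$ lying in part $a$. Let $\Lambda$ be the inverse Lambert projection centered at $\be_3$. It preserves area and is $(1+\eta)$-Lipschitz on the centered disc of radius $\eta$, which contains $\ell\bz_1$. Independently for each $a$, draw $\bR_a$ and a copy of $(f,\bO,\bt)$. Given these variables, let $q_a$ be the $\nu$-density of $\bR_a\Lambda(\ell\bz_1)$. Define $q:=N^{-1}\sum_aq_a$. The average of the laws of the $\bR_a$ is the Haar measure, so $\E[q]\equiv1$.

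(i) Suppose that $w\geq1/n$. The support of $q$ lies within $(1+\eta)\ell\eta\omega\leq w$ of $N$ curves, each of length at most $(1+\eta)^2\ell$. Connecting them adds at most $\eta L$, for a total of at most $L$. So $q\nu\in\Qcal_n$.

Suppose now that $w<1/n$. For each $a$, split $[0,1]$ into intervals of length $\omega$ and draw one displacement $\bv$ for each interval. Use it in \eqref{eq:planar} for all the $x_i$ in that interval. Joining consecutive displaced pieces adds planar length at most $2\eta$. The resulting random distribution is carried by a network of length at most
\[
N\ell(1+\eta)(1+3\eta)+\eta L\leq L.
\]
Its samples can be coupled with those of $\bar\rP$ so that they agree unless two observations use the same interval of the same curve. That event has probability at most $n^2\eps^2\omega/N\leq C_\eta n\eps^2/L\to0$.

(ii) Let $g_{k,a}:=\E[q_a^{\otimes k}]$. Then $\gamma=\gamma_1-\gamma_2$, where
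\[
\gamma_1:=N^{-2}\sum_ag_{2,a}\geq0,\qquad\gamma_2:=N^{-2}\sum_ag_{1,a}\otimes g_{1,a}\geq0.
\]
Since $g_{1,a}\leq C_\eta N$ and $\sum_ag_{1,a}=N$, we have $\gamma_2\leq C_\eta$. Its integral is $1/N$, so $\|\gamma_2\|^2\leq C_\eta/L^2$.

Transporting a planar density by $\Lambda(\ell\,\cdot)$ multiplies it by $4\pi/\ell^2$ for each point. The image of $\{|\bz|\leq1/\eta+2\}$ has $\nu$-measure $\ell^2(1/\eta+2)^2/4$. Averaging Lemma \ref{lem:curve}(i) over Haar rotations gives
\[
\gamma_1\leq\frac{4\pi(1+2\eta)^2}{N\ell^2}\,m\bigg(\frac\theta{(1+\eta)\ell}\bigg).
\]
In particular, $\gamma\leq C_\eta/(Lh)\leq C_\eta n/L$. The null density of $\theta$ is at most $\theta/2$, and so
\begin{align}
\|\gamma\|^2\leq\|\gamma_1\|^2+\|\gamma_2\|^2\leq\frac{8(1+C\eta)J+C_\eta}{(N\ell)^2}.\label{eq:gamma}
\end{align}

(iii) Let $\tilde q$ be an independent copy of $q$. Then
\[
\E_0[\Lcal^2]=\E\big[(1+\eps^2\langle q-1,\tilde q-1\rangle)^n\big]\leq\E[e^\Sigma],
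\]
where
\[
\Sigma:=n\eps^2\langle q-1,\tilde q-1\rangle=\sum_{a,b}(\Xi_{ab}-\E[\Xi_{ab}]),\qquad\Xi_{ab}:=\frac{n\eps^2}{N^2}\langle q_a,\tilde q_b\rangle\geq0.
\]
Each $g_{k,a}$ is a mixture of rotations of the transported $p_k$, so $\|g_{k,a}\|^2\leq(4\pi/\ell^2)^k\int p_k^2$. Since $\E[\langle q_a,\tilde q_b\rangle^k]=\langle g_{k,a},g_{k,b}\rangle$, Lemma \ref{lem:curve}(ii) yields
\begin{align}
\E[\Xi_{ab}^k]\leq k!\,(C_\eta\kappa_n)^k/J,\qquad k\geq1.\label{eq:moments}
\end{align}

The support of $q_a$ is within $C_\eta N^{-1/2}$ of part $a$. The pairs $(a,b)$ for which $\Xi_{ab}$ is not identically zero therefore form a bipartite graph of maximal degree at most some $d_\eta$. Split its edges into $2d_\eta$ matchings. Within a matching, the $\Xi_{ab}$ are independent. For $t:=4d_\eta$ and $\kappa_n$ small enough, \eqref{eq:moments} gives
\[
\log\E\big[e^{t(\Xi_{ab}-\E[\Xi_{ab}])}\big]\leq\sum_{k\geq2}\frac{t^k\E[\Xi_{ab}^k]}{k!}\leq\frac{C_\eta\kappa_n^2}J.
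\]
By H\"older's inequality over the matchings and $L^2\kappa_n^2/J=\tau_n^2/4$,
\begin{align}
\E[e^{2\Sigma}]\leq\exp(C_\eta N\kappa_n^2/J)\leq\exp(C_\eta\tau_n^2).\label{eq:ui}
\end{align}
This proves (iii).

(iv) Here $L\to\infty$ by \eqref{eq:taukappa}. By \eqref{eq:gamma},
\[
\Var(\Sigma)=(n\eps^2)^2\|\gamma\|^2\leq2(1+C\eta)\tau^2+o(1).
\]
Pass to a subsequence along which $\Var(\Sigma)\to v$. We claim that $\Sigma\inlaw\mathcal N(0,v)$, which is trivial if $v=0$. For $v>0$ we use Theorem 2.7 of \cite{CS2004}. It states that a unit-variance sum of $M$ centered variables, with a dependency graph of bounded degree and third absolute moments at most $\vartheta$, is within Kolmogorov distance $O(M\vartheta)$ of $\mathcal N(0,1)$. By \eqref{eq:moments}, this bound is $O(N\kappa_n^3/J)=O(\tau_n^2\kappa_n)\to0$, and the claim follows. By \eqref{eq:ui}, $e^\Sigma$ is uniformly integrable. Hence $\E[e^\Sigma]\to e^{v/2}$, which proves (iv).
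\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prp:null} and Theorem \ref{thm:power}, with $z\downarrow z_\alpha$, give the lower bounds on both limits. They also settle the case $\tau=\infty$, whatever $\kappa_n$ is. For $\tau<\infty$, by Lemma \ref{lem:prior}(i), it remains to bound $\limsup_n\E_0[\varphi_n\Lcal]$ for tests with $\limsup_n\E_0[\varphi_n]\leq\alpha$. If $\tau=0$, Lemma \ref{lem:prior}(iii) gives $\Lcal\to1$ in $L^2(\rP_0)$, and the bound is $\alpha$.

Let $0<\tau<\infty$, let $\zeta$ be standard normal, and put $G_M:=\exp(\tau\min\{Z_n,M\}-\tau^2/2)$. Proposition \ref{prp:null} gives $\lim_n\E_0[G_M^2]\leq e^{\tau^2}$. Since $G_M$ is a bounded nondecreasing function of $Z_n$, Theorem \ref{thm:power} and Lemma \ref{lem:prior}(i) give
\[
\liminf_n\E_0[\Lcal G_M]\geq\E\big[\exp(\tau\min\{\zeta+\tau,M\}-\tau^2/2)\big]=:e^{\tau^2}-\rho_M,
\]
where $\rho_M\to0$ as $M\to\infty$. Combining these facts with Lemma \ref{lem:prior}(iv),
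\begin{align}
\limsup_n\E_0[(\Lcal-G_M)^2]\leq e^{(1+C\eta)\tau^2}-e^{\tau^2}+2\rho_M.\label{eq:L2}
\end{align}
With $t:=\exp(\tau z_\alpha-\tau^2/2)$, we have $\varphi_nG_M\leq t\varphi_n+(G_M-t)_+$. Therefore
\[
\limsup_n\E_0[\varphi_nG_M]\leq t\alpha+\E\big[(e^{\tau\zeta-\tau^2/2}-t)_+\big]=\Phi(\tau-z_\alpha).
\]
So $\limsup_n\inf_{Q\in\Qcal_n}\E_Q[\varphi_n]$ exceeds $\Phi(\tau-z_\alpha)$ by at most the square root of the right side of \eqref{eq:L2}. Let $M\to\infty$ and $\eta\to0$.

Finally, suppose that $L/\sqrt J\to\infty$. Every subsequence has a further subsequence along which $\tau_n\to\tau\in[0,\infty]$. Either $\tau=\infty$ or, by \eqref{eq:taukappa}, $\kappa_n\to0$. Both cases have been treated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Part (i) follows from Lemma \ref{lem:prior}(i) and (iii), with $\eta=1/20$.

For (ii), we must show that $\rP_0[W_n^*>2]\to0$, and that the power tends to one. By Theorem \ref{thm:power} and a subsequence argument, we may assume for the latter that $\tau_n$ is bounded. Then $n\eps^2=\tau_n^2/(4\kappa_n)$ is bounded too, and it suffices to show that $\rP_Q[W_n^*\leq2]\to0$ uniformly on $\Qcal_n$. Applying the result at level $\alpha/2$ gives $\beta_n^*\to1$.

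With $d$, $\delta$, and $\lambda$ held fixed, $W_n^*$ does not decrease when points are added. A Poisson variable of mean $n$ falls on each side of $n$ with probability tending to $1/2$. It is therefore enough to prove the two claims for Poisson processes with intensities $n\nu$ and $n(1-\eps)\nu+n\eps Q$. The likelihood ratio of intensity $n(1-\eps)\nu$ with respect to $n\nu$ has the bounded second moment $e^{n\eps^2}$. By the Cauchy--Schwarz inequality, we may replace the second intensity with $n\nu+n\eps Q$.

Let $A_v$ be the value of \eqref{eq:W} for a Poisson process of intensity $n\nu$. Let $B_v\geq A_v$ be its value after adding an independent Poisson process of intensity $n\eps Q$. The pairs $(A_v,B_v)$ of disjoint cells are independent, and $\E[A_v]=1$. Write $\E[A_v^2]=e^{b_j}$ at level $j$. Then $b_d=\delta^2\lambda=1/(\pi d)$ and, as long as $b_j\leq1$,
\[
b_{j-1}=4\log\big(1+(e^{b_j}-1)/4\big)\leq b_j+b_j^2.
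\]
Thus $1/b_{j-1}\geq1/b_j-1$, and $b_j\leq1/(2d)$ for all $j$. Since $d\to\infty$, Chebyshev's inequality proves the claim under $\Hcal_0$.

Under the alternative, work in one of the six squares that has $Q$-mass at least $1/6$. Define
\[
x_v:=-\log\E[A_v^2/B_v]\geq0,\qquad F_v:=\E\bigg[\frac{(1+A_v)^2}{2(1+B_v)}\bigg].
\]
At level $d$ we have $x_v=n\eps Q(v)\delta/(1+\delta)$. At the other levels, $x_v=-\sum_{v'}\log F_{v'}$. We claim that, for large $n$ and all $v$,
\begin{align}
-\log F_v\geq g(x_v),\qquad g(x):=\frac x2+\frac{x^2}{500(1+x)}.\label{eq:gain}
\end{align}
Drop the index $v$, and put $H:=e^{-x}$ and $V:=\E[A^2]\leq e^{1/(2d)}$. We use the identity
\[
\frac{(1+A)^2}{1+B}=1+\frac{A^2}B-\frac{(B-A)^2}{B(1+B)}.
\]
Since $\E[A(B-A)/B]=1-H$ and $\E[A^2(1+B)/B]=V+H$, the Cauchy--Schwarz inequality gives
\[
F\leq\frac12\bigg(1+H-\frac{(1-H)^2}{V+H}\bigg)\leq\frac{e^{-x/2}}{\cosh(x/2)}+\frac{(V-1)x^2}2.
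\]
For $x\leq20$ we have $1/\cosh(x/2)\leq1-x^2/408$. Hence $F\leq e^{-x/2}(1-x^2/500)$ for large $n$, which gives \eqref{eq:gain} in this range. For $x>20$ it is enough to show that $F\leq e^5H$. At levels $j<d$ this holds because $A\geq1/16$, so that $F\leq(17^2/2)H$. At level $d$, the ratio $B/A$ is independent of $A$, and $\E[1/A]\leq e^{\delta^2\lambda}$. There $F\leq H\,\E[(1+A)^2/(2A)]\leq3H$. This proves \eqref{eq:gain}.

A network of length at most $L$ is covered by $CL2^j$ caps of radius $2^{-j}$. Indeed, if a maximal $2^{-j}$-separated subset has more than one point, the disjoint open caps of radius $2^{-j-1}$ around its points each contain length at least $2^{-j-1}$. The cells of level $j$ have area of order $4^{-j}$ and diameter of order $2^{-j}$, and $w\leq2^{-d}$. So at most $N_j:=\lceil CL\rceil2^j$ cells of level $j\leq d$ meet the support of $Q$. All other cells have $x_v=0$.

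Let $a_j$ be the sum of the $x_v$ at level $j$, divided by $N_j$. The function $g$ is convex and $g(0)=0$. By \eqref{eq:gain} and Jensen's inequality,
\[
a_{j-1}\geq2g(a_j)=a_j+\frac{a_j^2}{250(1+a_j)}.
\]
If $a_j\leq1$, then $1/a_{j-1}\leq1/a_j-1/501$. If $a_j\geq1$, then $a_{j-1}\geq(1+1/500)a_j$. Using $\delta\leq1$ and $J\leq Cd$,
\[
a_d\geq\frac{n\eps\delta}{12N_d}\geq\frac{\sqrt{\kappa_n}}{Cd}.
\]
For $C_0$ large enough, $a_d\geq1002/d$. The sequence then exceeds $1$ within $\lceil d/2\rceil$ steps and grows geometrically afterwards. At the root $o$, we get $x_o\geq a_0\to\infty$ uniformly in $Q$. Since $A_o\geq1/16$, Markov's inequality gives
\[
\rP[B_o\leq2]\leq\rP[A_o^2/B_o\geq1/512]\leq512\,e^{-x_o}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We have $(\eps/\eps_n^*)^2=\max\{\tau_n/2,\kappa_n\}$. Apply Theorems \ref{thm:power} and \ref{thm:short} along subsequences.
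\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency is part of Theorem \ref{thm:main}. For necessity, work along a subsequence with $L=O(\sqrt J)$ and choose $\eps$ so that $\kappa_n=C_0$. Then $\beta_n^*\to1$, while $\tau_n$ and $n\eps^2$ are bounded.

Take $q$ from Lemma \ref{lem:prior} with $\eta=1/20$, and $(s_0,s_1)=(1/n,\infty)$. Under $\bar\rP$, each pair has the bounded density $1+\eps^2\gamma$, so \eqref{eq:diff} is $O_{\rP}(1)$. Since $\eps\to0$, Lemma \ref{lem:shift} gives \eqref{eq:expansion} uniformly over all distributions $Q$. The variable $\mu(q\nu)\geq0$ is independent of $S_n^0$, and
\[
\E[\mu(q\nu)]=n\eps^2\langle K,\gamma\rangle\leq n\eps^2\|K\|\|\gamma\|=O(\sqrt J).
\]
Thus, up to $o_{\rP}(1)$, $Z_n^{\mathrm{st}}$ is the sum of an asymptotically standard normal variable and an independent tight variable. It follows that $\limsup_n\bar\rP[Z_n^{\mathrm{st}}>z_\alpha]<1$. By Lemma \ref{lem:prior}(i), the worst-case power stays bounded away from one.
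\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:sobolev}]
Take $q$ from Lemma \ref{lem:prior} with $\eta=1/20$. It suffices to prove that $\bar\rP[R_n>r_\alpha]\to\alpha$. Along subsequences where $\kappa_n\to0$, this follows from Lemma \ref{lem:prior}(iii). We may therefore assume that $\kappa_n$ is bounded away from zero, so that $n\eps^2=\tau_n^2/(4\kappa_n)\to0$.

Center and scale $\phi_n$ so that it has null mean zero and $\|\phi_n\|=1$. Then $R_n$ is a bounded multiple of $n^{-1}\sum_{i<j}\phi_n(\theta_{ij})$. Use the coupling that precedes Lemma \ref{lem:shift}, with $Q=q\nu$, and compare this sum for the $\bX_i$ and for the $\bU_i$. The difference has three parts.
\begin{itemize}
\item The new terms with $B_i=B_j=1$ contribute at most $n\eps^2\langle|\phi_n|,1+\gamma\rangle=O(n\eps^2+\tau_n)$ in $L^1$, by Lemma \ref{lem:prior}(ii).
\item Each index $i$ with $B_i=1$ contributes at most $n^{-1/2}$ in conditional $L^2$ norm through its pairs with $B_j=0$. The total is at most $\sqrt n\,\eps$ in $L^1$.
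\item The removed terms $\phi_n(\bU_i,\bU_j)$ are orthogonal and contribute at most $\sqrt\eps$ in $L^2$.
\end{itemize}
All three bounds tend to zero. Hence $R_n$ has the same continuous limit law under $\bar\rP$ as under $\rP_0$.
\end{proof}

\end{document}
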